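\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\begin{document}

\title{Maximal switchability of random centralized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

We study Hopfield-like networks in which $n$ hubs communicate through many fast satellites. Such a network can be designed so that the response time of one hub switches it from rest to any prescribed structurally stable dynamics. We ask how many controller hubs are needed when nothing is designed. All weights and thresholds are drawn at random once, and only the response times of $k$ hubs can be changed. For Gaussian satellite-to-hub weights, each controller supplies exactly two dimensions. Almost surely, in the limit of many satellites, the network realizes all vector fields of dimension $d\le n$ with arbitrary accuracy if and only if $d\le 2k$. Thus half of the hubs are necessary and sufficient for maximal flexibility. For $\alpha$-stable weights the condition becomes $d\le\alpha k$. Under this condition a single sample of the network can be switched to every finite collection of structurally stable attractors in $\R^d$. If the hubs have a positive basal production rate, the condition is also necessary for this switching property.

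\section{Introduction}

Gene and neural networks often contain a few highly connected nodes, the hubs, and many weakly connected ones, the satellites. A basic question about such systems is how many nodes one must act upon in order to change their behaviour. For linear networks the number of these driver nodes can be a large fraction of the total \cite{LSB}. Nonlinear networks may need far fewer if the aim is only to change the attractor.

Vakulenko, Morozov and Radulescu \cite{VMR}, continuing \cite{VR}, proved a strong result of this kind. Centralized networks with $n$ slow hubs are \emph{maximally flexible}: their large time dynamics approximates any $n$-dimensional vector field. They are also \emph{maximally switchable}: the response time of one controller hub takes them from a rest state to any prescribed collection of structurally stable attractors. In both theorems the target is given first, and the weights are then computed from it. This leaves open what the centralized architecture can do when the weights have not been adjusted.

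For randomly connected networks, much is known about the onset of chaos and the mean number of equilibria \cite{SCS,WT}. The approximation theorems for random networks that we know all fit many parameters to the target. These are readout weights in \cite{HHD}, population statistics in \cite{Bei}, and the biases of all units in \cite{Wil}, where trajectories are approximated over finite times. The number of fitted parameters is allowed to grow with the accuracy. Closest in spirit to our positive result is the theorem of Enciso, Peralta-Salas and Romaniega \cite{EPR} that a random Beltrami field almost surely contains horseshoes and periodic orbits of all knot types. It builds on the idea of Nazarov and Sodin \cite{NS} that a robust local pattern of positive probability occurs many times in a stationary field. We use this idea too. Our field is not stationary, however, and the probability of a pattern tends to zero at infinity. This decay produces a threshold.

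In this paper the network of \cite{VMR} is drawn at random and frozen. The only free parameters are the response times of $k$ hubs, where $k$ is fixed. The satellite-to-hub weights have a symmetric $\alpha$-stable law, and $\alpha=2$ is the Gaussian case.

The first result determines the largest dimension in which arbitrary dynamics can be obtained. It equals $\min(n,\lfloor\alpha k\rfloor)$ almost surely. One common response time of the controllers attains this value, and $k$ independent response times do not exceed it.

The second result is a switchability theorem in which the network is chosen before the attractors. It also gives a lower bound on the number of coexisting copies of each attractor.

The third result is an obstruction that holds even if attractors are required only up to topological equivalence.

The inequality $d\le\alpha k$ has a familiar form. For $k=1$ and $\alpha=2$ it is P\'olya's condition for recurrence of a random walk, and related thresholds are known for multiparameter processes \cite{OP,DK}. The input to a hub will turn out to be a smoothed Poisson version of Chentsov's hyperplane field \cite{Che,DJ}. What we need, and prove, is recurrence of entire $C^1$ patterns of this field, including the critical case $d=\alpha k$.

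\section{Problem statement and main assumptions}

Let $\sigma(s)=(1+e^{-s})^{-1}$ and $\sigma_\beta=\beta+(1-\beta)\sigma$, where $\beta\in[0,1/10]$ is a basal production rate. The hub activities are $v=(v_1,\dots,v_n)$. Hub $j$ has its own satellites $w_{ji}$, and all hubs act on each satellite:
\begin{align}
\frac{dw_{ji}}{dt}&=\sigma(b_{ji}\cdot v-\theta_{ji})-\kappa^{-1}w_{ji},\label{net1}\\
\frac{dv_j}{dt}&=\sigma_\beta\Big(\kappa^{-1}\sum_i a_{ji}w_{ji}-h_j\Big)-\lambda_jv_j .\label{net2}
\end{align}
For $\beta=0$ this is the slow/fast network of \cite{VMR}, without direct hub-hub or satellite-satellite interactions.

Fix $1\le k\le n$. The first $k$ hubs are \emph{controllers}:
$$
\lambda_j=1/T_j\quad (j\le k),\qquad \lambda_j=1\quad(j>k).
$$
The vector of response times $T\in[1,\infty)^k$ is the control parameter. We write $T=\tau$ when all $T_j$ equal the number $\tau$.

\medskip
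{\bf Randomness assumption.} {\em Fix $\alpha\in(1,2]$ and $\theta_0\ge0$. The following objects are mutually independent.

{\bf i} For each $j$, the thresholds $\theta_{ji}$ form a Poisson process of unit rate on $(\theta_0,\infty)$.

{\bf ii} The vectors $b_{ji}$ are uniformly distributed in $[-1,1]^n$.

{\bf iii} The numbers $a_{ji}$ and $h_j$ have characteristic function $\exp(-|s|^\alpha)$.}
\medskip

The law in {\bf iii} has a finite first moment and a bounded, continuous, positive density. The \emph{network of size $N$}, where $N=1,2,\dots$, consists of the hubs and the satellites with $\theta_{ji}\le\theta_0+N$. Each hub then has $N$ satellites on average. Their thresholds are a random counterpart of the evenly spaced thresholds in the switching module of \cite{VMR}.

We write $|\cdot|$ for the maximum norm of a vector and put $|f|_{C^1}=\max(\sup|f|,\sup|\nabla f|)$. The letters $c,C$ denote positive constants that may change from line to line.

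\section{Outline of main results}

The following count is only a guide to the proofs. A controller ranges over $[0,T_j]$, so slowing the controllers opens up a large $k$-dimensional region of states. At distance $R$ from the origin, the number of satellites that are switched on is of order $R$. The input to each hub is then typically of size $R^{1/\alpha}$, and the hub is saturated. It remains sensitive to the other hubs with probability about $R^{-1/\alpha}$.

Arbitrary dynamics in dimension $d$ needs $d$ hubs that are sensitive at the same place. For $d\ge k$, the expected number of such places behaves like
$$
\sum_R R^{k-1}R^{-d/\alpha}.
$$
This series diverges exactly when $d\le\alpha k$. In that case we show that every local pattern occurs at infinitely many such places. Otherwise all these places lie in a bounded region, where $k$ parameters are too few to generate all vector fields.

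\section{Reduction to the hub dynamics}\label{red}

Put
\begin{gather}
H^N_j(v)=\sum_{i:\ \theta_{ji}\le\theta_0+N}a_{ji}\,\sigma(b_{ji}\cdot v-\theta_{ji})-h_j,\\
F_j^N(v;T)=\sigma_\beta(H_j^N(v))-\lambda_jv_j .
\end{gather}
For finite $N$, system (\ref{net1}), (\ref{net2}) has a global attractor \cite[Section 4.1]{VMR}. Over any given compact box in $v$-space, and for small $\kappa$, it has an exponentially attracting, locally invariant manifold which is a graph over $v$. The vector field on this manifold is $F^N+O(\kappa)$ in the $C^1$ norm, uniformly for $T$ in a compact set. See \cite[Theorem 6.1]{VMR} and, for arbitrary boxes, \cite{Fen2}. As in \cite{VMR}, we call $F^N$ the \emph{inertial form} and study flexibility through it.

The series $\sum_i|a_{ji}|e^{-\theta_{ji}}$ has finite mean, and $|\sigma(s)|\le e^{{\rm Re}\,s}$ for $|{\rm Im}\,s|\le\pi/2$. Hence almost surely $H^N$ converges, locally uniformly with all derivatives, to a real analytic map $H=H^\infty$ on $\R^n$. We write $F=F^\infty$ for the corresponding field. The functions $H_1,\dots,H_n$ are independent.

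\section{Realization of prescribed dynamics}

We use the notion of realization from \cite[Section 5]{VMR}, which goes back to \cite{Pol}. Let $B^d$ be the closed Euclidean unit ball. A field $Q\in C^1(B^d)$ is \emph{inward} if $Q(q)\cdot q<0$ on $\partial B^d$.

A vector field on $\R^n$ \emph{$\epsilon$-realizes} $Q$ if there is a $C^1$ embedding of $B^d$ whose image is positively invariant and locally attracting, and on which the dynamics is given by a field $\tilde Q$ with $|Q-\tilde Q|_{C^1(B^d)}<\epsilon$.

The network is \emph{flexible in dimension $d$} if for every inward $Q$ there is $\delta>0$ such that, for every $\epsilon>0$, some $F(\cdot\,;T)$ $\epsilon$-realizes $\delta Q$. As in \cite{VMR}, the time factor $\delta$ depends on $Q$ but not on $\epsilon$. Maximal flexibility is the case $d=n$.

An \emph{attractor} is a compact invariant set that uniformly attracts one of its neighbourhoods. It is \emph{structurally stable} if two conditions hold. First, it is the maximal invariant set in a smooth compact domain $\mathcal U$ on whose boundary the field points inward. Second, for all $C^1$-close fields the maximal invariant set in $\mathcal U$ is \emph{equivalent} to it, by a homeomorphism taking oriented orbits to oriented orbits. Hyperbolic attractors, including chaotic ones, have this property.

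The network is \emph{switchable in dimension $d$} if, for every finite list of structurally stable attractors in $\R^d$, some $F(\cdot\,;T)$ has disjoint attractors equivalent to them.

\begin{lemma}\label{man}
Let $Q$ be a compactly supported $C^1$ field on $\R^d$, inward on $B^d$, with operator norm $\|DQ\|\le1/10$. Put
\begin{equation}\label{G}
G(z)=(Q(q),-\zeta),\qquad z=(q,\zeta)\in\R^d\times\R^{n-d}.
\end{equation}
For each $\epsilon>0$ there is $\epsilon'>0$ such that every field $\tilde G$ with $|\tilde G-G|_{C^1([-3,3]^n)}<\epsilon'$ $\epsilon$-realizes $Q|_{B^d}$ on an exponentially attracting graph $\zeta=\psi(q)$ inside this cube.
\end{lemma}

{\bf Proof.} Multiply $\tilde G-G$ by a cutoff that is supported in $(-3,3)^n$ and equals $1$ on $[-2,2]^n$. The plane $\zeta=0$ is invariant for $G$. Its normal contraction rate is $1$, and the tangential rates are at most $1/10$ in absolute value. By the invariant manifold theorem (\cite[Section 6.1]{Hen}, \cite{Fen1}), for small $\epsilon'$ the modified system has an invariant graph $\zeta=\psi(q)$ with $|\psi|_{C^1(\R^d)}\le1/2$, and $|\zeta-\psi(q)|$ decays at a uniform exponential rate. The field on the graph is $Q+O(\epsilon')$ in $C^1$.

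Let $B'$ be a ball slightly larger than $B^d$. For small $\epsilon'$, trajectories starting in $B'\times[-1,1]^{n-d}$ stay there and enter $B^d\times[-1,1]^{n-d}$ in bounded time. They are not affected by the cutoff. \hfill$\square$

\section{Main results}

Throughout, $1\le d\le n$. Let $P_N(Q,\epsilon)$ be the probability that $F^N(\cdot\,;T)$ $\epsilon$-realizes $Q$ for some $T$. Our lower bounds hold for the inner probability and our upper bounds for the outer one, so measurability of this event plays no role.

\begin{theorem}[Flexibility threshold]\label{T1}
Almost surely, the network is flexible in dimension $d$ if and only if $d\le\alpha k$. In that case a common response time of the controllers is sufficient. For finite networks the following holds.

{\bf (i)} If $d\le\alpha k$, then for every inward $Q$ on $B^d$ there is $\delta>0$ such that
$$\lim_{N\to\infty}P_N(\delta Q,\epsilon)=1\quad\text{for all }\epsilon>0.$$

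{\bf (ii)} If $d>\alpha k$, then there is an inward $Q$ on $B^d$ such that
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}P_N(\delta Q,\epsilon)=0\quad\text{for all }\delta>0.$$
\end{theorem}

In particular, for Gaussian weights the network is maximally flexible if and only if $k\ge n/2$. The next theorem describes the switch.

\begin{theorem}[Switchability without design]\label{T2}
Let $d\le\alpha k$ and put $p=k-\max(d,k)/\alpha\ge0$.

{\bf (i)} With probability at least $1-C(n,\alpha)e^{-\theta_0}$, the global attractor of (\ref{net1}), (\ref{net2}) at $T=1$ is a single rest point, for all finite $N$ and all $\kappa>0$.

{\bf (ii)} Almost surely, for every finite list of structurally stable attractors in $\R^d$ there are $c,\eta>0$ and infinitely many positive integers $l$ with the following property. For every $\tau\in[2^{l+1},(1+\eta)2^{l+1}]$, the field $F(\cdot\,;\tau)$ has at least $\lceil c\tau^p\rceil$ attractors equivalent to each member of the list, all pairwise disjoint. For each such $l$, the same holds for system (\ref{net1}), (\ref{net2}) if $N$ is large enough and $\kappa$ is then small enough.
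\end{theorem}

For Gaussian weights and $n\ge4$, one controller therefore produces all structurally stable attractors in the plane. Two controllers produce all those in $\R^4$, chaotic ones included.

\begin{theorem}[Topological obstruction]\label{T3}
Suppose that $\beta>0$ and $d>\alpha k$, or that $\beta=0$ and $d>(1+\alpha)k$. Then almost surely the network is not switchable in dimension $d$.
\end{theorem}

Thus for every positive basal rate the threshold for switchability is also exactly $d\le\alpha k$. For $\beta=0$ we do not determine switchability in the range $\alpha k<d\le(1+\alpha)k$.

\section{Proof of Theorem \ref{T1}}

A \emph{site} is a point $x\in\mathbb Z_{\ge0}^k\times\{0\}^{n-k}$. Its \emph{window} is $x+K$, where $K=[-1,2]^n$. Every rest point $v$ of $F^N$ lies in $(0,\infty)^k\times(\beta,1)^{n-k}$. It therefore lies in the window of the site with $x_j=\lfloor v_j\rfloor$ for $j\le k$, which we call the site of $v$.

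\subsection{Estimates for a single hub}

In this subsection we omit the index $j$. Fix a site $x$ and put $R=|x|\ge2$. The triples $(a_i,b_i,\theta_i)$ form a Poisson process, so the satellites in disjoint parameter sets are independent. Define
$$
t_i=\theta_i-b_i\cdot x,\qquad \ell_i=C_1|a_i|e^{-|t_i|},\qquad \Lambda=\sum_i\ell_i .
$$
For a suitable $C_1=C_1(n)$ we have, as functions of $u\in K$,
\begin{equation}\label{step}
\big|a_i\sigma(b_i\cdot u-t_i)-a_i{\bf 1}_{t_i<0}\big|_{C^1(K)}\le\ell_i/2,
\end{equation}
and therefore
\begin{equation}\label{osc}
|H^N(x+\cdot)-H^N(x)|_{C^1(K)}\le\Lambda .
\end{equation}
The density of $b\cdot x$ is at most $1/(2R)$. Hence the points $t_i$ have intensity at most $\rho=\min(1,N/R)$, and Campbell's formula gives
\begin{equation}\label{camp}
\E\sum_if(a_i,t_i)\le\rho\int_\R\E f(a,t)\,dt\qquad(f\ge0).
\end{equation}
Here $a$ denotes a variable with the law of the weights $a_i$. In particular $\E\Lambda\le C\rho$.

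Let $U=(1/2,1)^n$, so that $b\cdot x\ge R/2$ for $b\in U$. Given $\theta_1\ge\theta_0$, call a satellite \emph{deep} at $x$ if $b_i\in U$ and $\theta_1<\theta_i\le R/4$. Deep satellites have $t_i\le-R/4$, so
\begin{equation}\label{deep}
\E\sum_{\rm deep}\ell_i\le Ce^{-R/4}.
\end{equation}
They shift the input by a random amount and hardly change its shape in the window.

\begin{lemma}\label{conc}
Let $I$ be a set of pairs $(b,\theta)$ that contains on average $\mu<\infty$ satellites. Let $|\phi|\ge1/3$ on $I$, and put $S=\sum_Ia_i\phi(b_i,\theta_i)$. Then the density of $S-h$ and the number $\sup_s\P(|S-s|\le4)$ are both bounded by $C(1+\mu)^{-1/\alpha}$.
\end{lemma}

{\bf Proof.} Condition on the pairs $(b_i,\theta_i)\in I$, and let $\nu$ be their number. Then $S$ has the law of $(\sum_i|\phi(b_i,\theta_i)|^\alpha)^{1/\alpha}a$. Both conditional quantities are thus at most $C(1+\nu)^{-1/\alpha}$. Since $\nu$ is Poisson, $\E(1+\nu)^{-1}\le2/(1+\mu)$. Jensen's inequality completes the proof. \hfill$\square$

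\medskip
We measure the sensitivity of the hub in the window by
$$
\Gamma^N(x)=\sup_{x+K}|\nabla(\sigma_\beta\circ H^N)|.
$$

\begin{lemma}\label{sat}
Let $A\ge1$. Uniformly in $1\le N\le\infty$,
$$
\E\,\Gamma^N(x)\le C,\qquad \P\big(\Gamma^N(x)>R^{-A}\big)\le C_AR^{-1/\alpha}\log^2R .
$$
\end{lemma}

{\bf Proof.} Since $\sigma_\beta'(s)\le e^{-|s|}$, estimate (\ref{osc}) gives
$$\Gamma^N(x)\le\Lambda\min\big(1,e^{\Lambda-|H^N(x)|}\big).$$
This proves the first bound. It also shows that $\Gamma^N(x)>R^{-A}$ implies
$$
|H^N(x)|<\Lambda+\log(R^A\Lambda)\le\sum_if_i,\qquad f_i=\ell_i+\log(1+R^A\ell_i).
$$
By (\ref{camp}) and concavity of the logarithm, $\E\sum_if_i\le C_A\rho\log^2R$.

Take $\theta_1=\theta_0$. We may assume $R\ge8\theta_0$, and then the mean number of deep satellites is at least $c\min(N,R)$. By (\ref{deep}), the sum of $f_i$ over them exceeds $1/R$ with probability at most $C_A/R$. Let $Z$ be the sum of $f_i$ over all other satellites. Condition on those satellites, and apply Lemma \ref{conc} to the deep ones with $\phi=\sigma(b\cdot x-\theta)\ge1/2$. Using $1/R\le\rho=\min(N,R)/R$, we get
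\begin{align*}
\P\big(|H^N(x)|<Z+1/R\big)&\le C\min(N,R)^{-1/\alpha}\,\E(Z+1/R)\\
&\le C_A\min(N,R)^{1-1/\alpha}R^{-1}\log^2R .
\end{align*}
The last expression is at most $C_AR^{-1/\alpha}\log^2R$. \hfill$\square$

\medskip
Now let $N=\infty$ and put $H^*(v)=\sum_{\theta_i>\theta_1}a_i\sigma(b_i\cdot v-\theta_i)$. Fix $g\in C^1(K)$ and $\eta\in(0,1/2)$. For $s\in\R$ consider the event
$$
\mathcal E(x,s)=\big\{|H^*(x+\cdot)+s-g|_{C^1(K)}<\eta\big\}.
$$

\begin{lemma}\label{pat}
There are $c,C>0$, depending only on $n,\alpha,g,\eta$, with the following property. For all $\theta_1\ge\theta_0$ and $B>0$ there is $R_1$ such that, if the sites $x,y$ satisfy $R_1\le|x|\le|y|\le|x|^3$ and if $|s|,|s'|\le B$, then
\begin{gather}
\P(\mathcal E(x,s))\ge c|x|^{-1/\alpha},\label{one}\\
\P\big(\mathcal E(x,s)\cap\mathcal E(y,s')\big)\le C|x|^{-1/\alpha}(1+|x-y|)^{-1/\alpha}.\label{two}
\end{gather}
\end{lemma}

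{\bf Proof.} {\em Step 1.} The functions $\sigma(b\cdot u-t)$ with $b\in U$ and $t\in\R$ span a dense subspace of $C^1(K)$. We recall the standard argument \cite{Pin}. Suppose a continuous functional $\mathcal L$ annihilates them. The function $b\mapsto\mathcal L(\sigma(b\cdot u-t))$ is real analytic on $\R^n$, so it vanishes identically. Differentiate at $b=0$ and choose $t$ so that the relevant derivative of $\sigma$ is nonzero. This shows that $\mathcal L$ annihilates all monomials, hence $\mathcal L=0$.

Consequently there are finitely many disjoint, nonempty, bounded open sets $O_i\subset\R\times U\times\R$ such that every choice of $(a_i,b_i,t_i)\in O_i$ gives
$$
\Big|\sum_ia_i\sigma(b_i\cdot u-t_i)-g\Big|_{C^1(K)}<\eta/4 .
$$

{\em Step 2.} Let $D$ be a constant that exceeds $|t|$ on all $O_i$. Divide the satellites of $H^*$ into the near ones ($|t_i|\le D$), the deep ones, and the remaining ones. For $R>4D$ these classes are disjoint and independent. We impose a condition on each class.

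(a) There is exactly one near satellite with $(a,b,t)$ in each $O_i$, and there is no other near satellite.

Once $R/2-D>\theta_1$, the mean number of satellites in $O_i$ is a positive constant $\mu_i$, independent of $x$ and $\theta_1$. So (a) has probability at least $e^{-2D}\prod_i\mu_i$.

(b) The remaining satellites satisfy $\sum\ell_i<\eta/4$, and their sum $S'=\sum_{t_i<0}a_i$ satisfies $|S'|\le MR^{1/\alpha}$.

The first inequality fails with probability at most $Ce^{-D}/\eta$ by (\ref{camp}). The number $\nu$ of terms in $S'$ has mean at most $nR$, so $\E|S'|=\E|a|\,\E\nu^{1/\alpha}\le CR^{1/\alpha}$. We fix $D$ and $M$ so large that (b) has probability at least $1/2$.

(c) The deep satellites satisfy $\sum\ell_i<\eta/4$, and their sum $S=\sum a_i$ satisfies $|S+S'+s|<\eta/4$.

For large $R$, the number of deep satellites lies between $cR$ and $R$ with probability at least $1/2$. Given such a number, $S$ has density at least $cR^{-1/\alpha}$ on $[-2MR^{1/\alpha},2MR^{1/\alpha}]$. Hence, given any configuration satisfying (b), condition (c) has probability at least $cR^{-1/\alpha}-Ce^{-R/4}$ for large $R$.

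By (\ref{step}), conditions (a), (b) and (c) imply $\mathcal E(x,s)$. This proves (\ref{one}).

{\em Step 3.} Satellites that are deep at $x$ are also deep at $y$. By (\ref{deep}), outside an event of probability $Ce^{-R/4}$ their contributions to $H^*(x)$ and to $H^*(y)$ both differ from $S$ by less than $1$. Let $H'$ be the contribution of all other satellites of $H^*$. Apart from this exceptional event, $\mathcal E(x,s)\cap\mathcal E(y,s')$ implies
$$
|S+H'(x)+s-g(0)|\le2,\qquad |H'(y)-H'(x)+s'-s|\le4 .
$$
Given $H'$, the first inequality has probability at most $CR^{-1/\alpha}$ by Lemma \ref{conc}. For the second one, consider the set
$$
I=\{(b,\theta):\ b\in U,\ \min(b\cdot x,b\cdot y)+1\le\theta\le\max(b\cdot x,b\cdot y)-1\}.
$$
On $I$ we have $\theta>R/2$, so for large $R$ its satellites are part of $H'$. The function $\phi=\sigma(b\cdot y-\theta)-\sigma(b\cdot x-\theta)$ satisfies $|\phi|\ge\sigma(1)-\sigma(-1)>1/3$ on $I$. The mean number of satellites in $I$ is at least $c|x-y|-2$, because $z\mapsto\int_U|b\cdot z|\,db$ is a norm. Condition on the satellites outside $I$. Lemma \ref{conc} then bounds the probability of the second inequality by $C(1+|x-y|)^{-1/\alpha}$.

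Since $|x-y|\le R^3$, the term $Ce^{-R/4}$ is absorbed, and (\ref{two}) follows. \hfill$\square$

\subsection{Recurrence of prescribed patterns}

Let $m$ be an integer with $k\le m\le\min(n,\alpha k)$, and put $p=k-m/\alpha$. Fix $g_1,\dots,g_m\in C^1(K)$ and $\eta\in(0,1/2)$. Call a site $x$ \emph{good} if
\begin{equation}\label{good}
|H_j(x+\cdot)-g_j|_{C^1(K)}<2\eta\quad(j\le m),\qquad\Gamma_j^\infty(x)<\eta\quad(j>m).
\end{equation}
Let $X_l$ be the set of sites with $2^l\le x_j\le(1+\eta)2^l$ for all $j\le k$.

\begin{lemma}\label{rec}
There is $c>0$ such that almost surely, for infinitely many $l$, the set $X_l$ contains at least $c\,2^{pl}$ good sites.
\end{lemma}

{\bf Proof.} Changing a single satellite shifts the input on a half-space, so the assertion is not obviously a tail event. We use a conditional second moment estimate and L\'evy's zero-one law.

{\em Step 1.} Fix a positive integer $N_0$ and put $\theta_1=\theta_0+N_0$, so that $H_j=H_j^{N_0}+H_j^*$. Let $\mathcal G_{N_0}$ be the $\sigma$-field generated by all $h_j$, all satellites of the hubs $j>m$, and all satellites with thresholds at most $\theta_1$. Call $x$ \emph{admissible} if
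$$
|H_j^{N_0}(x+\cdot)-H_j^{N_0}(x)|_{C^1(K)}<\eta\quad(j\le m),\qquad\Gamma^\infty_j(x)<\eta\quad(j>m).
$$
This property is $\mathcal G_{N_0}$-measurable. By (\ref{osc}), (\ref{camp}) and Lemma \ref{sat}, a site of $X_l$ fails to be admissible with probability $O(N_02^{-l}+l^22^{-l/\alpha})$. This bound is summable in $l$. By Markov's inequality and the Borel--Cantelli lemma, almost surely at least half of $X_l$ is admissible for all large $l$.

{\em Step 2.} In this step all expectations and probabilities are conditional on $\mathcal G_{N_0}$. The functions $H_j^{N_0}$ are then fixed and bounded. Let $Y_l$ count the admissible $x\in X_l$ at which, for each $j\le m$, the event $\mathcal E(x,H_j^{N_0}(x))$ occurs for hub $j$ and target $g_j$. These sites are good. The hubs are independent, so for large $l$ Lemma \ref{pat} gives
$$
\E Y_l\ge c_12^{pl},\qquad
\E Y_l^2\le C2^{pl}\sum_{z\in\mathbb Z^k,\ |z|\le2^l}(1+|z|)^{-m/\alpha}.
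$$
The constants are deterministic and do not depend on $N_0$.

If $p>0$, then $\E Y_l^2\le C2^{2pl}$. The Paley--Zygmund inequality gives $\P(Y_l\ge c_12^{pl}/2)\ge c_2>0$ for all large $l$.

If $p=0$, then $\E Y_l^2\le Cl$. For $l<l'\le2l$, sites $x\in X_l$ and $y\in X_{l'}$ satisfy $|x-y|\ge2^{l'}/4$ and $|y|\le|x|^3$. Thus (\ref{two}) gives $\E Y_lY_{l'}\le C$. For large $L$, the sum $Y=Y_{L+1}+\dots+Y_{2L}$ therefore has $\E Y\ge c_1L$ and $\E Y^2\le CL^2$. Hence $\P(Y>0)\ge c_2>0$.

{\em Step 3.} Let $\mathcal R$ be the event in the statement, with $c=\min(1,c_1/2)$. In both cases the reverse Fatou lemma gives $\P(\mathcal R\mid\mathcal G_{N_0})\ge c_2$ almost surely. Neither $\mathcal R$ nor $c_2$ depends on $N_0$. The $\sigma$-fields $\mathcal G_{N_0}$ increase and together generate all the randomness. By L\'evy's zero-one law, $\P(\mathcal R\mid\mathcal G_{N_0})\to{\bf 1}_{\mathcal R}$ almost surely. So $\P(\mathcal R)=1$. \hfill$\square$

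\medskip
From now on we work on the event of probability one on which Lemma \ref{rec} holds for all rational $\eta$ and all targets from a countable dense subset of $C^1(K)$. On this event the lemma holds for all targets and rational $\eta$, with $3\eta$ in place of $2\eta$ in (\ref{good}).

\subsection{The case $d\le\alpha k$}\label{pos}

Let $Q$ be inward. Extend it to a compactly supported $C^1$ field on $\R^d$. Choose $\delta$ so that $|\delta Q|\le1$ and $\|\delta DQ\|\le1/10$, and let $G$ be the field (\ref{G}) built from $\delta Q$. Put $m=\max(d,k)$. The components $G_1,\dots,G_m$ depend only on $z_1,\dots,z_m$.

For $j\le m$ set $u_j=1/2+z_j/20$. Choose $g_j\in C^1(K)$, depending only on $u_1,\dots,u_m$, such that for $|z_1|,\dots,|z_m|\le3$
\begin{equation}\label{target}
\sigma_\beta(g_j(u))=\begin{cases}1/2+G_j(z)/20,& j\le k,\\ u_j+G_j(z)/20,&k<j\le m.\end{cases}
\end{equation}
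This is possible because the right hand sides lie in $[1/5,4/5]\subset(\beta,1)$.

Let $x\in X_l$ be a good site for these targets, and let $\tau\in[2^{l+1},(1+\eta)2^{l+1}]$. Then $|x_j/\tau-1/2|\le\eta$ for $j\le k$. For $j>m$ set $u_j=e_j+z_j/20$, where $e_j=\sigma_\beta(H_j(x))$. The substitution $v=x+u$ maps the cube $|z|\le3$ into the window of $x$. It turns $dv/dt=F(v;\tau)$ into
$$
\frac{dz_j}{dt}=\begin{cases}
20\big(\sigma_\beta(H_j(x+u))-(x_j+u_j)/\tau\big),& j\le k,\\
20\big(\sigma_\beta(H_j(x+u))-u_j\big),&k<j\le m,\\
20\big(\sigma_\beta(H_j(x+u))-e_j\big)-z_j,&j>m .
\end{cases}
$$
By (\ref{good}) and (\ref{target}), this field differs from $G$ by at most $C(\eta+2^{-l})$ in $C^1([-3,3]^n)$. The constant depends on the $g_j$ but not on $\eta$, $l$, $x$ or $\tau$.

Given $\epsilon$, take $\eta$ small and then a large $l$ supplied by Lemma \ref{rec}. By Lemma \ref{man}, $F(\cdot\,;\tau)$ $\epsilon$-realizes $\delta Q$. The same holds for $F^N$ for all large $N$, since $F^N\to F$ in $C^1$ on compact sets. This proves flexibility and assertion (i).

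\subsection{The case $d>\alpha k$}

Put $r=\lfloor\alpha k\rfloor$, so that $k\le r<d\le n$. We first locate the rest points that have many unstable directions.

\begin{lemma}\label{spec}
For large integers $R_0$ there are events $\Omega^N(R_0)$, increasing in $R_0$, such that $\inf_{N\le\infty}\P(\Omega^N(R_0))\to1$ as $R_0\to\infty$, and on which the following holds. For every $T$, every site $x$ with $R=|x|\ge R_0$ and every $v\in x+K$, at least $n-r$ eigenvalues of $DF^N(v;T)$, counted with multiplicity, lie within $R^{-2}$ of numbers $-\lambda_j$ with distinct indices $j$.
\end{lemma}

{\bf Proof.} Put $A=n(k+4)$. Let $\Omega^N(R_0)$ be the event that, at every site with $R\ge R_0$, all $\Gamma_j^N(x)$ are at most $R^{k+1}$ and at most $r$ of them exceed $R^{-A}$. By Lemma \ref{sat} and independence of the hubs, its complement has probability at most
$$
C\sum_{R\ge R_0}R^{k-1}\big(R^{-k-1}+R^{-(r+1)/\alpha}\log^{2r+2}R\big).
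$$
This tends to zero because $(r+1)/\alpha>k$.

The $j$-th row of $J=DF^N(v;T)$ is $\nabla(\sigma_\beta\circ H_j^N)$, with $\lambda_j$ subtracted on the diagonal. Delete the gradient in $n-r$ rows where it is at most $R^{-A}$. The resulting matrix $J'$ has the corresponding numbers $-\lambda_j$ among its eigenvalues. By the Ostrowski--Elsner theorem \cite[Section VIII.1]{Bha}, the eigenvalues of two $n\times n$ matrices can be matched within distance
$$C(n)(\|J\|+\|J'\|)^{1-1/n}\|J-J'\|^{1/n}.$$
Since all $\lambda_j\le1$, this is at most $CR^{k+1-A/n}=CR^{-3}$. \hfill$\square$

\medskip
{\em Step 1: choice of the target.} Let
$$
\mathcal V=\{v\in(0,\infty)^k\times(\beta,1)^{n-k}:\ H_j(v)=\sigma_\beta^{-1}(v_j)\ \text{ for }j>k\}.
$$
The vector $(h_j)_{j>k}$ has a density and is independent of the satellites. By Sard's theorem, $\mathcal V$ is almost surely a smooth $k$-dimensional manifold. Every rest point of every $F(\cdot\,;T)$ belongs to $\mathcal V$. It determines $T$ through $\lambda_j=\sigma_\beta(H_j(v))/v_j$. The Jacobian at a rest point is therefore given by a smooth function $J(v)$ on $\mathcal V$.

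Let $\Sigma$ be the set of $(\gamma,\gamma')\in(0,\infty)^{2d}$ for which there are $\delta>0$ and $v,v'\in\mathcal V$ such that all $\delta\gamma_i$ are eigenvalues of $J(v)$ and all $\delta\gamma'_i$ are eigenvalues of $J(v')$.

The ordered real parts of the eigenvalues are semialgebraic functions of a matrix. Hence the space of matrices is a countable union of sets on which these functions are Lipschitz. So $\Sigma$ is covered by countably many Lipschitz images of subsets of $\R^{2k+1}$, the parameters being $(v,v',\delta)$. Since $2d>2k+1$, the set $\Sigma$ has Lebesgue measure zero. By Fubini's theorem there is a deterministic pair $(\gamma,\gamma')$ that almost surely lies outside $\Sigma$.

Let $Q$ be an inward field having two interior rest points with Jacobians ${\rm diag}\,\gamma$ and ${\rm diag}\,\gamma'$.

{\em Step 2: bounded regions.} For fixed $\delta>0$, call two rest points of $F^N(\cdot\,;T)$ an \emph{$\epsilon_1$-pair} if their spectra come within $\epsilon_1$ of every $\delta\gamma_i$ and of every $\delta\gamma_i'$, respectively. We claim that almost surely, for all $\delta$ and $R_0$, there is $\epsilon_1>0$ such that no $\epsilon_1$-pair lies in $\{|v|\le R_0\}$, for any $T$ and any $1/\epsilon_1\le N\le\infty$.

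If not, take such pairs with $\epsilon_1\to0$. Pass to a subsequence along which both points and the vector $\lambda\in[0,1]^n$ converge. Each limit point satisfies $\sigma_\beta(H_j(v))=\lambda_jv_j$ for all $j$. This forces $v_j>0$, so the point belongs to $\mathcal V$, and the Jacobians converge to $J(v)$. Hence $(\gamma,\gamma')\in\Sigma$, a contradiction.

{\em Step 3: conclusion.} Suppose that $F^N(\cdot\,;T)$ $\epsilon$-realizes $\delta Q$. The two sources of $\delta Q$ persist, and the eigenvalues of the reduced field at them are eigenvalues of $DF^N$. So if $\epsilon$ is small in terms of $\delta$ and $\epsilon_1$, we obtain an $\epsilon_1$-pair. Each of its points has at least $d>r$ eigenvalues with real part at least $\gamma_*=\frac\delta2\min_i\min(\gamma_i,\gamma_i')$.

Take $R_0$ large, with $R_0^{-2}<\gamma_*$. On $\Omega^N(R_0)$, Lemma \ref{spec} forces both points into $\{|v|\le R_0\}$. For $N=\infty$, almost surely $\Omega^\infty(R_0)$ holds for all large $R_0$. Step 2 then shows that the network is not flexible in dimension $d$. For finite $N$, Step 2 gives
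$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}P_N(\delta Q,\epsilon)\le1-\inf_N\P(\Omega^N(R_0)).
$$
Letting $R_0\to\infty$ proves (ii) and completes the proof of Theorem \ref{T1}. \hfill$\square$

\section{Proof of Theorems \ref{T2} and \ref{T3}}

\subsection{Proof of Theorem \ref{T2}}

(i) For every $N$, the Lipschitz constant of $H_j^N$ on $[0,1]^n$ is at most $n\sum_i|a_{ji}|e^{n-\theta_{ji}}$. This sum has mean $ne^{n-\theta_0}\E|a|$. With the stated probability it is at most $1$ for all $j$.

Put $y_j=\kappa^{-1}\sum_ia_{ji}w_{ji}-h_j$. At $T=1$ we have
$$
\kappa\,\frac{dy_j}{dt}=H_j^N(v)-y_j,\qquad\frac{dv_j}{dt}=\sigma_\beta(y_j)-v_j .
$$
On a trajectory bounded for all $t\in\R$, the values $y_j(t)$ and $v_j(t)$ are exponentially weighted averages of past values of $H_j^N(v)$ and $\sigma_\beta(y_j)$. In particular $v(t)\in[0,1]^n$. The differences between two such trajectories satisfy
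$$
\sup_t|\Delta v|\le\tfrac14\sup_t|\Delta y|\le\tfrac14\sup_t|\Delta v|.
$$
So $\Delta v=0$, and then $\Delta w=0$ by (\ref{net1}). The global attractor is the union of these trajectories, hence it is one point.

(ii) By affine changes of variables, place the trapping domains $\mathcal U$ of the listed attractors disjointly inside $B^d$. Extend the corresponding fields to one inward field $Q$, and apply the construction of Subsection \ref{pos}.

For small $\eta$ and large $l$, at each good site of $X_l$ the sets $\mathcal U\times[-1,1]^{n-d}$ are trapping in the coordinates $z$. Their maximal invariant sets lie on the graph given by Lemma \ref{man}. By structural stability they are equivalent to the listed attractors.

Cubes $|z|\le3$ that belong to different sites are disjoint, because $0<u_j<1$ on them for $j\le k$. Lemma \ref{rec} gives at least $c\,2^{pl}$ good sites for infinitely many $l$, and $\tau\le3\cdot2^l$. This proves the assertion for $F$.

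For fixed $l$ the argument uses only $C^1$-closeness to $G$ on finitely many cubes. It therefore applies to the reduced field $F^N+O(\kappa)$ of Section \ref{red}, when $N$ is large and $\kappa$ is small. The manifold carrying that field is exponentially attracting, so its attractors are attractors of (\ref{net1}), (\ref{net2}). \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Call a rest point \emph{$d$-unstable} if it has at least $d$ eigenvalues with nonnegative real part. We bound the number of such points uniformly in $T$, and then exhibit an attractor that needs more of them.

{\em Step 1.} Almost surely $\Omega^\infty(R_0)$ holds for all large $R_0$. Consider a rest point whose site has norm $R\ge R_0$. If $\beta>0$, then for $j\le k$
$$
\lambda_j=\sigma_\beta(H_j(v))/v_j\ge\beta/(R+1)>R^{-2},
$$
provided $R_0$ is large. By Lemma \ref{spec}, at most $r$ eigenvalues have nonnegative real part. If $\beta=0$, we use only that $\lambda_j=1$ for $j>k$, and obtain the bound $r+k$. In both cases the bound is less than $d$. So all $d$-unstable rest points lie in $[0,R_0]^n$, whatever $T$ is.

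{\em Step 2.} The set of $(v,\lambda_1,\dots,\lambda_k)\in[0,R_0]^n\times[0,1]^k$ with $\sigma_\beta(H_j(v))=\lambda_jv_j$ for all $j$ is compact and semianalytic. By Gabrielov's theorem \cite[Section 3]{BM}, the fibres of a linear projection of such a set have a bounded number of connected components. Hence there is a random finite $M$ such that, for every $T$, the field $F(\cdot\,;T)$ has at most $M$ isolated $d$-unstable rest points.

{\em Step 3.} The system $dq_i/dt=\sin\pi q_i$, $i=1,\dots,d$, has the attractor $[-1,2M+1]^d$. It is a gradient Morse--Smale system, so this attractor is structurally stable \cite{PS}. It contains $(M+1)^d$ sources.

Suppose that some $F(\cdot\,;T)$ has an equivalent attractor $\mathcal B$. The sources correspond to rest points in $\mathcal B$. These are isolated, since $\mathcal B$ has finitely many rest points and contains every rest point near it.

A small cube centred at a source is invariant in backward time. Its image is a topological $d$-cube whose backward orbits stay in a small neighbourhood of the corresponding rest point. This image therefore lies in the local centre-unstable manifold of that point. By invariance of domain the manifold has dimension at least $d$, so the point is $d$-unstable. We have found more than $M$ such points, which contradicts Step 2. \hfill$\square$

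\section{Conclusion and discussion}

A centralized network does not need adjusted weights to be maximally flexible and switchable, but without them it needs more controllers. One controller is enough for the designed networks of \cite{VMR}. The random networks considered here need exactly $\lceil n/\alpha\rceil$ for maximal flexibility, which is half of the hubs for Gaussian weights. Heavier tails saturate the hubs more strongly and raise this fraction.

These are existence results. The attractors we construct are local, and we have not estimated the response time or the number of satellites needed for a given target. The negative results concern the inertial form, that is, the limit of fast satellites.

One case remains open. Without basal production, a strongly repressed controller can move extremely slowly and still respond to the other hubs. Theorem \ref{T1} shows that this does not help to approximate vector fields on a fixed time scale. We do not know whether it helps to obtain attractors up to topological equivalence when $\alpha k<d\le(1+\alpha)k$.

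\begin{thebibliography}{99}

\bibitem{Bei} M.~Beiran, A.~Dubreuil, A.~Valente, F.~Mastrogiuseppe and S.~Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. {\em Neural Computation}, 33:1572--1615, 2021.

\bibitem{Bha} R.~Bhatia. {\em Matrix Analysis}. Springer, 1997.

\bibitem{BM} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. {\em Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{Che} N.~N. Chentsov. L\'evy Brownian motion for several parameters and generalized white noise. {\em Theory Probab. Appl.}, 2:265--266, 1957.

\bibitem{DK} R.~C. Dalang and D.~Khoshnevisan. Recurrent lines in two-parameter isotropic stable L\'evy sheets. {\em Stochastic Process. Appl.}, 114:81--107, 2004.

\bibitem{DJ} A.~Durand and S.~Jaffard. Multifractal analysis of L\'evy fields. arXiv:1005.2893.

\bibitem{EPR} A.~Enciso, D.~Peralta-Salas and \'A.~Romaniega. Beltrami fields exhibit knots and chaos almost surely. arXiv:2006.15033.

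\bibitem{Fen1} N.~Fenichel. Persistence and smoothness of invariant manifolds for flows. {\em Indiana Univ. Math. J.}, 21:193--226, 1971.

\bibitem{Fen2} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. {\em J. Differential Equations}, 31:53--98, 1979.

\bibitem{HHD} A.~Hart, J.~Hook and J.~Dawes. Embedding and approximation theorems for echo state networks. {\em Neural Networks}, 128:234--247, 2020.

\bibitem{Hen} D.~Henry. {\em Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.

\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi. Controllability of complex networks. {\em Nature}, 473:167--173, 2011.

\bibitem{NS} F.~Nazarov and M.~Sodin. On the number of nodal domains of random spherical harmonics. {\em Amer. J. Math.}, 131:1337--1357, 2009.

\bibitem{OP} S.~Orey and W.~E. Pruitt. Sample functions of the $N$-parameter Wiener process. {\em Ann. Probab.}, 1:138--163, 1973.

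\bibitem{PS} J.~Palis and S.~Smale. Structural stability theorems. {\em Proc. Sympos. Pure Math.}, 14:223--231, 1970.

\bibitem{Pin} A.~Pinkus. Approximation theory of the MLP model in neural networks. {\em Acta Numerica}, 8:143--195, 1999.

\bibitem{Pol} P.~Pol\'a\v{c}ik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. {\em J. Differential Equations}, 89:244--271, 1991.

\bibitem{SCS} H.~Sompolinsky, A.~Crisanti and H.-J. Sommers. Chaos in random neural networks. {\em Phys. Rev. Lett.}, 61:259--262, 1988.

\bibitem{VMR} S.~Vakulenko, I.~Morozov and O.~Radulescu. Maximal switchability of centralized networks. {\em Nonlinearity}, 29:2327--2354, 2016. arXiv:1606.02859.

\bibitem{VR} S.~Vakulenko and O.~Radulescu. Flexible and robust networks. {\em J. Bioinform. Comput. Biol.}, 10:1241011, 2012.

\bibitem{WT} G.~Wainrib and J.~Touboul. Topological and dynamical complexity of random neural networks. {\em Phys. Rev. Lett.}, 110:118101, 2013.

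\bibitem{Wil} E.~Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

\end{thebibliography}

\end{document}
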